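# An Area Law for the Fisher Information of Linear Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract**—An overloaded counter array loses its information about the flow size distribution. We show that this is an instance of a law that binds every linear sketch. For i.i.d. flow sizes and ideal hashing, let $m_N$ be the number of perfectly sampled flows whose Cramér-Rao bounds a sketch matches, at every size, when $N$ flows are offered. For a non-increasing size distribution of large entropy $H$, each unit of area under the curve of $m_N$ against $\ln N$ costs at least $H-O(\log H)$ in memory. Conversely, any curve with $m_N/N$ non-increasing and at most $1/2$ can be attained at $H+O(\log H)$ per unit area, plus a distribution-dependent overhead polylogarithmic in the largest load. Asymptotically, tolerating a factor $R$ in load therefore multiplies the necessary memory by $1+\ln R$. For binary linear sketches under Poisson traffic, which see only the odd-sized flows, we find the exact constants. Each bit carries at most $0.2034\ldots$ of Fisher information about the logarithm of their mean number, and at most $\pi^2/24$ of area. Flow sampling into parity counters attains both limits, the first asymptotically after linear compression.

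**Index Terms**—Area theorem, Cramér-Rao lower bounds, flow size distribution, linear sketches, sampling methods.

## I. INTRODUCTION

A router that measures the sizes of its flows has little memory and very little time per packet. The simplest update it can make is to add to its counters an amount determined by a hash of the flow key. The result is a *linear sketch*. It needs no flow table and no comparisons, and sketches from different links can be added or subtracted. In this paper we ask how much information such a sketch can hold.

Veitch and Tune [1] studied this question for the counter array Sk of Kumar et al. [2]. They proved that overloading the array destroys information. Their Optimized Flow Sampling Sketch (OFSS) therefore thins the incoming flows until the array is at its best load. They found it to be about one third as efficient as Flow Sampling (FS), the benchmark established in [3]. They obtained higher efficiencies from the Eviction Sketch of Ribeiro et al. [4], which is not linear.

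This leaves open whether the loss of efficiency and the sensitivity to load belong to the array or to linearity itself. A linear sketch may spread a flow over many counters, with arbitrary coefficients, as an error correcting code does. We answer the question for the whole class in two regimes.

Our first main contribution concerns the full flow size distribution. We attach to a sketch an *information curve* $m_N$, its worth in perfectly sampled flows at load $N$, and an *area* $\mathcal A=\sum_N\max_{n\ge N}m_n/n$. Suppose the size distribution is non-increasing with entropy $H$. We show that the least memory $M^*$ needed to attain a given curve with $m_N\le N/2$, up to load $N_{\max}$, obeys
$$
\bigl(H-3\ln(H+2)-10\bigr)\mathcal A\;\le\;M^*\;\le\;\bigl(H+\ln(H+5)+8\bigr)\mathcal A+C\ln^2(2N_{\max}), \tag{1}
$$
where $C$ depends only on the distribution. For large entropy and large area, this determines to first order everything a linear sketch can do as a function of load. At a known load it can be as efficient as FS with no keys and entropy-coded counts. Such a sketch must then lose almost all of its worth when the load doubles.

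Our second main contribution is an exact solution for one-bit counters under Poisson traffic. Here a sketch can measure only the number of odd-sized flows. We prove that flow sampling into parity counters, at a load of about $0.24$ and followed by linear compression, is optimal among all binary linear sketches. We also prove that the plain parity array has the largest possible area. Both converses hold at every memory size with no error term.

The closest earlier work is as follows. Chen, Indyk and Woodruff [5] find the order of the memory needed for two $\ell_1$ guarantees on the flow size histogram, in streams without deletions. Logarithmic penalties for deletions are known for norms [6], with unspecified constants. Pettie and Wang [7] compare entropy with Fisher information averaged over log-load, an idea we adopt. Their sharp bound, like the fixed-capacity bounds of [8], concerns "linearizable" sketches for distinct counting. These are idempotent, so they do not include linear codes. Parity arrays are well known [9], [10], [11], and [12] analyzes particular error estimating codes through Fisher information. See also [13] on when truncation is optimal among binary linear maps. We know of no earlier sharp converse of either of our two kinds.

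Several tools are borrowed. Section III combines the telescoping behind the area theorem of coding theory [14] with a two-party splitting in the spirit of [15], [16]. Section IV uses random linear source coding [17]. Section V uses a variance argument related to thermodynamic uncertainty relations [18], and classical properties of superadditive functions [19], [20]. The versions we need are proved below.

Section II sets up the framework. Section III proves the area law. Section IV shows that it is attained, and compares with eviction. Section V treats one-bit counters, and Section VI concludes. Two calculations are left to the Appendix.

## II. LINEAR SKETCHES AND FISHER INFORMATION

Logarithms are natural, and memory and entropy are in nats unless bits are specified. We write $[W]=\{1,\dots,W\}$.

### A. Modeling Framework

There are $N$ flows. Their sizes $K_1,\dots,K_N$ are i.i.d. with distribution $\theta$ on $[W]$, where every $\theta_k>0$. The entropy of $\theta$ is $H$.

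**Definition:** A *linear sketch* consists of a finite abelian group $G$ and a distribution on $G\times G$, which may depend on a public random seed. Hashing gives flow $i$ a *mark* $(u_i,g_i)$ from this distribution. Given the seed, the marks are i.i.d., and seed and marks are independent of the sizes. Every packet of the flow adds $g_i$ to the state, and its first packet also adds $u_i$. The final state and the memory are
$$
S_N=\sum_{i=1}^N(u_i+K_ig_i),\qquad M=\ln|G|.
$$

The hash function and seed are not charged to memory. A zero mark discards a flow, so flow sampling is included. With wrap-around counters, the definition covers Sk, OFSS, multi-resolution arrays, Count-Min, CountSketch and invertible Bloom lookup tables.

The *blind* observer sees $N$, the seed and $S_N$. The *informed* observer also sees all the marks. We prove the area law for the informed observer and attain it with the blind one, so (1) holds for both.

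### B. The Information Curve

A direction in the constrained parameter space is a function $\psi$ on $[W]$ with $\mathbb E\psi(K)=0$. It corresponds to the perturbation $\theta_k(1+\epsilon\psi(k))$. The score of an observation $\mathcal O$ is the conditional expectation of the score of the full data. Its Fisher information is therefore
$$
J_N(\psi)=\mathbb E\Bigl[\Bigl(\mathbb E\Bigl[\sum_{i=1}^N\psi(K_i)\Bigm|\mathcal O\Bigr]\Bigr)^2\Bigr]. \tag{2}
$$
The constrained Cramér-Rao lower bound (CRLB) for $\theta_k$ is
$$
\mathcal I^+_{kk}=\sup_\psi\frac{(\theta_k\psi(k))^2}{J_N(\psi)}. \tag{3}
$$
We allow the value $\infty$ and read $0/0$ as $0$. For $m$ perfectly sampled flows, $J(\psi)=m\,\mathbb E\psi^2$ and $\mathcal I^+_{kk}=\theta_k(1-\theta_k)/m$.

**Definition:** The *information curve* of a sketch, its *envelope* and its *area* are
$$
m_N=\min_{k\in[W]}\frac{\theta_k(1-\theta_k)}{\mathcal I^+_{kk}},\qquad
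f_N=\sup_{n\ge N}\frac{m_n}{n},\qquad
\mathcal A=\sum_{N\ge1}f_N. \tag{4}
$$

We always have $\mathcal A\ge\sum_Nm_N/N$, which is the area under $m_N$ on a logarithmic load axis. Equality holds when $m_N/N$ is non-increasing.

**Lemma 1:** Suppose the observation reveals the sizes of a set of flows selected independently of the sizes. If this set has expected cardinality $n$, then $m_N\ge n$.

*Proof:* Let $T$ be the sum of $\psi(K_i)$ over the set. Both $\mathbb ET^2$ and $\mathbb E[T\sum_i\psi(K_i)]$ equal $n\,\mathbb E\psi^2$. Since $T$ is observable, Cauchy-Schwarz in (2) gives $J_N(\psi)\ge n\,\mathbb E\psi^2$. ∎

### C. The Area of Sk

Take $A$ counters modulo $W$, and send a flow to counter $c$ with probability $p_c>0$, where $\sum_cp_c\le1$. The informed observer knows which counters hold a single flow. By Lemma 1,
$$
\mathcal A\ \ge\ \sum_{N\ge1}\sum_{c=1}^Ap_c(1-p_c)^{N-1}=A. \tag{5}
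$$
Thus each counter supplies one unit of area, whatever the sampling rates. With equal rates and load $\alpha$ per counter, the single flows number about $A\alpha e^{-\alpha}$. This peaks at $A/e$, close to the efficiency reported in [1].

## III. THE AREA LAW

### A. The Cost of a Unit of Area

A *grid* is an interval of sizes written in the form
$$
B=\{c+x+ay:\ 0\le x<a,\ 0\le y<r\}\subset[W],\qquad a,r\ge2.
$$
Put $w_B=ar\min_{k\in B}\theta_k$ and $\theta(B)=\sum_{k\in B}\theta_k$, and define
$$
\gamma(B)=\frac{w_B^2}{\theta(B)}\Bigl(1-\frac1r\Bigr)\Bigl(\ln a-1+\frac1a\Bigr).
$$
Let $\Gamma=\Gamma(\theta)$ be the largest value of $\sum_B\gamma(B)$ over families of disjoint grids. It is positive whenever $W\ge4$.

**Theorem 2 (area law):** For every $\theta$, every linear sketch and either observer,
$$
\Gamma\,\mathcal A\le M.
$$

*Proof:* It suffices to treat the informed observer. Fix a family of grids attaining $\Gamma$, and regard the flows as the first $N$ of an infinite sequence.

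*Step 1: Splitting the flows.* Give each flow an auxiliary label $Z$. A flow of size $k\in B$ receives $Z=B$ with probability $(\min_B\theta)/\theta_k$. All remaining flows receive $Z=\emptyset$.

Then $\Pr(Z=B)=w_B$. Given $Z=B$, we have $K=c+X+aY$ with $X,Y$ independent and uniform on their ranges. If $Z=\emptyset$, set $X=0$. In both cases put $K'=K-X$.

Let $\mathcal G$ be generated by the seed and all marks and labels, and let
$$
T_N=\sum_{i\le N}X_ig_i.
$$
Given $\mathcal G$, all the variables $X_i,K_i'$ are independent. The observation is a function of $T_N$, $\mathcal G$ and $K_1',\dots,K_N'$. Let $\pi_i$ be the conditional distribution of $X_i$ given $(T_N,\mathcal G)$.

*Step 2: Bounding the Fisher information.* Fix $k=c+x+ay\in B$ and define
$$
\sigma=\mathbf 1_{Z=B}\Bigl(\mathbf 1_{X=x}-\frac1a\Bigr)\Bigl(\mathbf 1_{Y=y}-\frac1r\Bigr),\qquad \psi(K)=\mathbb E[\sigma\mid K].
$$
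Then $\mathbb E\psi=0$ and
$$
\theta_k\psi(k)=\frac{w_B}{ar}\Bigl(1-\frac1a\Bigr)\Bigl(1-\frac1r\Bigr).
$$
Given the sizes, the labels are independent of the observation. We may therefore replace $\psi(K_i)$ by $\sigma_i$ in (2). Finer conditioning can only increase (2), and
$$
\mathbb E\Bigl[\sum_i\sigma_i\Bigm|T_N,\mathcal G,K'_1,\dots,K'_N\Bigr]
=\sum_i\mathbf 1_{Z_i=B}\Bigl(\pi_i(x)-\frac1a\Bigr)\Bigl(\mathbf 1_{Y_i=y}-\frac1r\Bigr).
$$
Given $(T_N,\mathcal G)$, the terms on the right are independent and centered. This removes all cross terms between flows, however the sketch mixes them. By exchangeability,
$$
J_N(\psi)\le\frac Nr\Bigl(1-\frac1r\Bigr)v_x,\qquad
v_x=\mathbb E\Bigl[\mathbf 1_{Z_N=B}\Bigl(\pi_N(x)-\frac1a\Bigr)^2\Bigr].
$$
From (3) and (4), $m_N(\theta_k\psi(k))^2/\theta_k\le J_N(\psi)$. We sum over $k\in B$ and use $\sum_{k\in B}1/\theta_k\ge(ar)^2/\theta(B)$. This gives
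$$
\frac{m_N}{N}\,\frac{w_B^2}{\theta(B)}\Bigl(1-\frac1r\Bigr)\Bigl(1-\frac1a\Bigr)^2\le\sum_xv_x. \tag{6}
$$

*Step 3: Passing to entropy.* The function
$$
\frac{z\ln z-z+1}{(z-1)^2}=\int_0^1\frac{1-v}{1+v(z-1)}\,dv
$$
decreases in $z$. Let $\pi$ be a distribution on $a$ points and $U_a$ the uniform one. Compare the values at $z=a\pi(x)$ and $z=a$, and sum over $x$. The relative entropy then satisfies
$$
D(\pi\Vert U_a)\ge\frac{\ln a-1+1/a}{(1-1/a)^2}\sum_x\Bigl(\pi(x)-\frac1a\Bigr)^2.
$$
Inserting this in (6) and summing over the grids,
$$
\Gamma\,\frac{m_N}{N}\le i_N,\qquad i_N=I(X_N;T_N\mid\mathcal G). \tag{7}
$$

*Step 4: Summing over the load.* By exchangeability, $i_N=I(X_1;T_N\mid\mathcal G)$. Given $\mathcal G$, the variables $X_1\to T_N\to T_{N+1}$ form a Markov chain. Hence $i_N$ is non-increasing, and (7) gives $\Gamma f_N\le i_N$.

Subtracting $X_Ng_N$ is invertible in a group, so
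$$
i_N=H(T_N\mid\mathcal G)-H(T_{N-1}\mid\mathcal G).
$$
The sum telescopes and is at most $\ln|G|$. ∎

For the non-increasing distributions on which [1] concentrates, $\Gamma$ is at least the entropy to first order. The proof is in Appendix A.

**Lemma 3:** If $\theta_1\ge\dots\ge\theta_W$, then $\Gamma\ge H-3\ln(H+2)-10$.

This proves the left side of (1). For uniform $\theta$ and $W\to\infty$, no linear sketch with the memory of $A$ counters modulo $W$ has area above $(1+o(1))A$. By (5), the plain array with an informed observer already reaches this.

### B. Information Destruction

**Corollary 4:** Let $W\ge4$. For every linear sketch and all $N>N_0$,
$$
m_{N_0}+\Bigl(1-\frac{N_0}{N}\Bigr)m_N\le\frac M\Gamma.
$$

*Proof:* The envelope is at least $m_{N_0}/N_0$ on the first $N_0$ loads, and at least $m_N/N$ on the next $N-N_0$. ∎

A sketch that reaches a fraction $1-\epsilon$ of $M/\Gamma$ at one load thus retains at most a fraction $2\epsilon$ at twice that load. High efficiency forces a steep collapse under overload.

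## IV. ATTAINING THE AREA LAW

We sample flows into large, lightly loaded arrays that are never stored. Only a linear compression of each is kept.

### A. Compression and Fisher Information

**Lemma 5:** Let $V$ be a discrete observation with score $\Sigma(V)$, and let $S$ be a function of $V$ and an independent seed. Suppose $V$ can be recovered from $S$ and the seed with error probability at most $\eta$. Then replacing $V$ by $S$ and the seed loses at most $2\sqrt{2\eta\,\mathbb E\Sigma(V)^4}$ of Fisher information.

*Proof:* Given $S$ and the seed, let $V'$ be an independent copy of $V$. Then $\Pr(V\ne V')\le2\eta$. The loss is the expected conditional variance of the score, namely
$$
\tfrac12\mathbb E\bigl(\Sigma(V)-\Sigma(V')\bigr)^2\le2\,\mathbb E\bigl[\Sigma(V)^2\mathbf 1_{V\ne V'}\bigr].
$$
Now apply Cauchy-Schwarz. ∎

### B. A Sketch for Every Curve

**Theorem 6:** Fix any $\theta$. Let a target curve satisfy $0\le m_N\le N/2$ and vanish for $N>N_{\max}$, and define its $f_N$ and $\mathcal A$ as in (4). There is a linear sketch whose blind observer has $J_N(\psi)\ge m_N\mathbb E\psi^2$ for all $N$ and $\psi$, with
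$$
M\le\bigl(H+\ln(H+5)+8\bigr)\mathcal A+C(\theta)\ln^2(2N_{\max}).
$$

*Proof:* Put $\alpha=1/(H+4)$ and $p_N=f_N/(1-2\alpha)\le1$. Put $\epsilon=\alpha^2\theta_{\min}/48$, where $\theta_{\min}=\min_k\theta_k$.

*Step 1: Layers.* Hash each key to a uniform $U\in[0,1]$. Its *horizon* is the number of $N$ with $p_N\ge U$. Discard keys with horizon zero, and round the other horizons up to powers of $1+\alpha$. This divides the keys into $L=O_\theta(\ln 2N_{\max})$ layers.

Let layer $j$ have probability $q_j$ and rounded horizon $\tau_j$, and put $\nu_j=q_j\tau_j$. The mean horizon before rounding is $\sum_Np_N$, so
$$
\sum_j\nu_j\le\frac{1+\alpha}{1-2\alpha}\,\mathcal A=\frac{H+5}{H+2}\,\mathcal A. \tag{8}
$$
Call layer $j$ *live* at load $N$ if $\tau_j\ge N$. The expected number $\nu$ of flows in live layers is at least $Np_N$.

Flows in layer $j$ are hashed uniformly to $A_j=\lceil\nu_j/\alpha\rceil$ cells. Let $V_j\in\mathbb Z^{2A_j}$ list the number of flows and the number of packets in each cell. We store only
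$$
S^{(j)}=\langle z_j,V_j\rangle\bmod P_j.
$$
Here $P_j$ is a prime chosen below, and the seed $z_j$ is a uniform vector modulo $P_j$. This is a linear sketch, since first packets count the flows.

*Step 2: Recovery of the live layers.* Let $Q_j$ be the following reference distribution on arrays. Cells are independent, a cell holds $n$ flows with probability $\alpha^n/(1+\alpha)^{n+1}$, and sizes are i.i.d. from $\theta$. With $\xi(k)=\ln\bigl((1+1/\alpha)/\theta_k\bigr)$,
$$
-\ln Q_j(V_j)\le\alpha A_j+\sum_{i\text{ in layer }j}\xi(K_i).
$$
Set
$$
M_j=\alpha A_j+\nu_j\,\mathbb E\xi+\sqrt{2L(1+\nu_j)\,\mathbb E\xi^2/\epsilon},
$$
and list the arrays with $Q_j\ge e^{-M_j}$. There are at most $e^{M_j}$ of them, and zero is among them.

In a live layer, $Nq_j\le\nu_j$. The sum of the $\xi(K_i)$ then has mean at most $\nu_j\mathbb E\xi$ and variance at most $Nq_j\mathbb E\xi^2$. By Chebyshev's inequality, $V_j$ is unlisted with probability at most $(\epsilon/2L)\min(1,Nq_j)$.

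Choose $P_j$ between $2Le^{M_j}/\epsilon$ and twice that value. A listed array holds at most $2M_j$ flows, so its entries are at most $2WM_j<P_j$. Two distinct listed arrays therefore give the same $S^{(j)}$ with probability $1/P_j$.

Decode to zero if $S^{(j)}=0$, and otherwise to any consistent listed array. There is no error when $V_j=0$. A nonzero listed array is decoded wrongly with probability at most $\epsilon/2L$. Since $\Pr(V_j\ne0)\le\min(1,Nq_j)$, the collection $V$ of all live arrays is recovered with error probability at most
$$
\eta=\epsilon\min(1,\nu).
$$

*Step 3: Information.* Normalize $\mathbb E\psi^2=1$. Let $T$ be the sum of $\psi(K_i)$ over flows in live layers. The score of $V$ is $\mathbb E[T\mid V]$, and
$$
\mathbb ET^2=\nu,\qquad \mathbb ET^4\le3(\nu+\nu^2)/\theta_{\min}.
$$
The terms of $T$ from flows that are alone in their cells can be read from $V$. A live flow shares its cell with probability at most $\alpha$, so the sum of the other terms has mean square at most $\alpha\nu$. Hence $V$ carries information at least $(1-\alpha)\nu$.

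By Lemma 5 and Jensen's inequality, compression loses at most $2\nu\sqrt{12\epsilon/\theta_{\min}}=\alpha\nu$. Thus
$$
J_N(\psi)\ge(1-2\alpha)Np_N=Nf_N\ge m_N.
$$

*Step 4: Memory.* We have $\alpha A_j\le\nu_j+1$, and the square root in $M_j$ is at most $1+\nu_j+O_\theta(L)$. Since $\mathbb E\xi=H+\ln(H+5)$,
$$
M=\sum_j\ln P_j\le\bigl(H+\ln(H+5)+2\bigr)\sum_j\nu_j+O_\theta(L^2).
$$
The claim follows from (8) and $\ln(H+5)\le H+2$. ∎

This completes the proof of (1). The construction establishes a memory limit only, since its updates use long words and its decoder searches a list. Fast linear sketches for exact recovery with near-minimal memory are developed in [21].

### C. The Price of an Unknown Load

**Corollary 7:** Fix a non-increasing $\theta$ and $R\ge1$. Let $M^*$ be the least memory of a linear sketch with $m_N\ge m$ for all $N_0\le N\le RN_0$. Let $m\to\infty$ with $N_0\ge2m$ and $\ln^2N_0=o(m)$. Then every limit point of
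$$
\frac{M^*}{m(1+\ln R)}
$$
lies between $H-3\ln(H+2)-10$ and $H+\ln(H+5)+8$.

*Proof:* The target envelope is $m/N_0$ up to $N_0$, and $m/N$ from there to $RN_0$. Its area is $m(1+\ln R+o(1))$. Apply (1). ∎

### D. Comparing with Eviction

Eviction is not invertible, so Step 4 of Theorem 2 does not apply to it. It escapes the law once its priority classes are spaced geometrically, as in [22].

**Theorem 8:** Let $0<\delta<1/3$, $R\ge1$ and $L=\lceil\delta^{-1}\ln(R/\delta^2)\rceil$. There is an eviction sketch with memory $A\ln(3LW)$ whose blind observer has, for every $\theta$,
$$
m_N\ge(1-3\delta)A\qquad\text{for }A/\delta\le N\le RA/\delta.
$$

*Proof:* Hash each flow uniformly to one of $A$ cells, and to a unit exponential variable $E$. Its priority is $\min(L,\lceil E/\delta\rceil)$. A cell keeps three things: the highest priority seen, the packet count of that class modulo $W$, and its flow count saturated at 2.

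The cell is empty with probability at most $e^{-N/A}\le\delta$. It receives some $E>\delta L$ with probability at most $(N/A)e^{-\delta L}\le\delta$. If it receives two or more flows, the gap between its two largest values of $E$ is a unit exponential. This gap is at most $\delta$ with probability at most $\delta$.

Outside these events the cell retains exactly one flow, and its flow count says so. Apply Lemma 1. ∎

Take $\theta$ uniform and $\delta=1/\ln W$, and let $W\to\infty$ with $R$ fixed. Eviction spends $(1+o(1))\ln W$ per equivalent flow. The best linear sketch, in the limit of Corollary 7, spends $1+\ln R$ times as much.

## V. ONE-BIT COUNTERS

We now take $G=\mathbb F_2^A$ and $u_i=0$, with an arbitrary distribution $\mu$ for $g_i$. We call this a *binary linear sketch* with $A$ bits. Even-sized flows leave no trace in it. Applied to two sets of keys in succession, it sees only their symmetric difference.

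As in the analysis of Sk in [1], we use a Poisson model. The number of odd-sized flows is Poisson with unknown mean $t$, and the observer sees only the seed and the state $S_t$. Let $J(t)$ be the Fisher information about $t$, and put
$$
F(t)=t^2J(t).
$$
This is the information about $\ln t$, and $1/F$ is the CRLB on relative variance.

### A. The Parity Array and its Optimality

In a *parity array*, each flow is sent to at most one bit, and the bits are independent. A bit with load $\alpha$ equals 1 with probability $(1-e^{-2\alpha})/2$. Write $h(\alpha)$ for its entropy. Its information and area are
$$
F_1(\alpha)=\frac{4\alpha^2}{e^{4\alpha}-1},\qquad\int_0^\infty F_1(\alpha)\,\frac{d\alpha}{\alpha}=\frac{\pi^2}{24}. \tag{9}
$$
The ratio $F_1/h$ tends to zero at both ends of $(0,\infty)$. Let $c^*$ be its maximum, attained at $\alpha^*$. Numerically, $\alpha^*\approx0.24$ and $c^*\ln2\approx0.2034\approx1/4.92$.

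**Theorem 9:** In the Poisson model, every binary linear sketch with $A$ bits satisfies
$$
\sup_{t>0}F(t)\le c^*A\ln2, \tag{10}
$$
$$
\int_0^\infty F(t)\,\frac{dt}{t}\le\frac{\pi^2}{24}\,A. \tag{11}
$$
Every parity array whose bits all have positive rates attains (11). As $A\to\infty$ with $t/A\to\infty$, a linearly compressed parity array at load $\alpha^*$ attains (10) within a factor $1-o(1)$.

Equality in (11) follows from (9). To attain (10), sample flows into $n$ parity bits, each at load $\alpha^*$. Store their image under a uniform random binary matrix with $\lceil n(h(\alpha^*)+\delta)/\ln2\rceil$ rows.

By the law of large numbers, the array lies with probability tending to one in a fixed set of size at most $e^{n(h(\alpha^*)+\delta/2)}$. A union bound over this set shows that it is recovered with probability tending to one. Its score has fourth moment $O(n^2)$, so Lemma 5 gives $F\ge nF_1(\alpha^*)-o(n)$. Now let $\delta\to0$.

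It remains to prove the two inequalities. Information averages over the seed, so we fix the seed. We also replace $G$ by the span of the support of $\mu$. The distribution $p_s$ of $S_s$ is then positive for $s>0$, and
$$
\partial_sp_s=\mathcal Lp_s,\qquad \mathcal Lf(x)=\sum_g\mu(g)\bigl(f(x+g)-f(x)\bigr).
$$
Sums over $g$ run over the nonzero points in the support of $\mu$.

### B. Retention

We control both information and entropy through one function, which measures how visible an added $g$ remains at load $s$.

**Definition:** The *retention* of $g$ is $\rho_g(s)=\mathbb E\,\beta_s(S_s)^2$, where
$$
\beta_s(x)=\frac{p_s(x)-p_s(x+g)}{p_s(x)+p_s(x+g)}.
$$

Call $f$ *odd* if $f(x+g)=-f(x)$. Pairing $x$ with $x+g$ shows that
$$
\mathbb Ef(S_s)=\mathbb E\bigl[\beta_s(S_s)f(S_s)\bigr]\qquad\text{for odd }f. \tag{12}
$$
For a single parity bit with load $\alpha$, the retention is $e^{-4\alpha}$. The next lemma is the constraint that linearity places on all other sketches.

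**Lemma 10:** For $s,s'>0$, we have $0<\rho_g(s)<1$ and $\rho_g(s+s')\le\rho_g(s)\rho_g(s')$.

*Proof:* Choose a character $\chi:G\to\{\pm1\}$ with $\chi(g)=-1$. Write $\bar x$ for the coset $\{x,x+g\}$. Then $\mathbb E[\chi(S_s)\mid\bar S_s=\bar x]=\chi(x)\beta_s(x)$, and so
$$
\rho_g(s)=\mathbb E\bigl(\mathbb E[\chi(S_s)\mid\bar S_s]\bigr)^2.
$$
This is positive because $\mathbb E\chi(S_s)=e^{-2s\mu\{\chi=-1\}}>0$. It is below 1 because $p_s>0$.

Write $S_{s+s'}=S+S'$, with independent summands at loads $s$ and $s'$. Given $(\bar S,\bar S')$, the conditional mean of $\chi(S+S')$ factors, and its mean square is $\rho_g(s)\rho_g(s')$. Conditioning only on $\overline{S+S'}$ cannot increase the mean square. ∎

Define the convex function
$$
\varphi(z)=\sqrt z\,\ln\frac{1+\sqrt z}{1-\sqrt z}=2\sum_{j\ge1}\frac{z^j}{2j-1},\qquad 0\le z<1.
$$
Differentiation gives $h'(\alpha)=\varphi(e^{-4\alpha})$.

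**Lemma 11:** With $V_g(t)=\int_0^tds/\rho_g(s)$,
$$
H(S_t)\ge\sum_g\mu(g)\int_0^t\varphi(\rho_g(s))\,ds,\qquad
F(t)\le\sum_g\mu(g)\,\frac{t^2}{V_g(t)}. \tag{13}
$$

*Proof:* From $\partial_sp_s=\mathcal Lp_s$,
$$
\frac{d}{ds}H(S_s)=\sum_g\mu(g)\,\mathbb E\ln\frac{p_s(S_s)}{p_s(S_s+g)}.
$$
The logarithm is odd and equals $\ln\frac{1+\beta_s}{1-\beta_s}$. By (12), its mean is $\mathbb E\varphi(\beta_s^2)$, which is at least $\varphi(\rho_g(s))$ by convexity. Integrating from $H(S_0)=0$ gives the first bound.

For the second, let $T=\partial_t\ln p_t$ be the score, and put $d_g=\mathbb E[T(S_t+g)-T(S_t)]$. Then
$$
\sum_g\mu(g)d_g=\sum_xT(x)\,\partial_tp_t(x)=J(t).
$$
Let $T_s(x)=\mathbb E\,T(x+S_{t-s})$, so that $\partial_sT_s=-\mathcal LT_s$. It follows that
$$
\frac{d}{ds}\mathbb E\,T_s(S_s)^2=\sum_g\mu(g)\,\mathbb E\bigl(T_s(S_s+g)-T_s(S_s)\bigr)^2.
$$
The difference on the right is odd and has mean $d_g$ for every $s$. By (12) and Cauchy-Schwarz, its mean square is at least $d_g^2/\rho_g(s)$.

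Since $T_0(0)=0$ and $\mathbb E\,T_t(S_t)^2=J(t)$, integration gives $J(t)\ge\sum_g\mu(g)d_g^2V_g(t)$. A second use of Cauchy-Schwarz yields
$$
J(t)^2=\Bigl(\sum_g\mu(g)d_g\Bigr)^2\le J(t)\sum_g\frac{\mu(g)}{V_g(t)}.\qquad∎
$$

We now compare the two bounds in (13) one $g$ at a time, and drop the subscript. By Lemma 10, $\ell=-\ln\rho$ is positive and superadditive. It is therefore increasing, it is $O(s)$ at zero, and it grows at least linearly at infinity.

### C. The Best Sketch at a Known Load

**Lemma 12:** Fix $t$, and define $\kappa$ by $\int_0^t\ell(s)\,ds=\kappa t^2/2$. Let $\Phi$ be smooth, nonnegative and convex on $(0,\infty)$, with $\Phi'(y)=O(1/y)$ at zero. Then
$$
\int_0^t\Phi(\ell(s))\,ds\ge\int_0^t\Phi(\kappa s)\,ds.
$$

*Proof:* Superadditivity gives
$$
2\int_0^x\ell(s)\,ds=\int_0^x\bigl(\ell(s)+\ell(x-s)\bigr)ds\le x\,\ell(x).
$$
Hence $x^{-2}\int_0^x\ell$ is non-decreasing. The function $\Delta(x)=\int_0^x(\ell(s)-\kappa s)\,ds$ therefore lies between $-\kappa x^2/2$ and $0$ on $[0,t]$, and it vanishes at $t$. By convexity and integration by parts,
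$$
\int_0^t\bigl(\Phi(\ell(s))-\Phi(\kappa s)\bigr)ds\ge\int_0^t\Phi'(\kappa s)\Delta'(s)\,ds=-\kappa\int_0^t\Phi''(\kappa s)\Delta(s)\,ds\ge0.\qquad∎
$$

*Proof of (10):* Apply Lemma 12 with $\Phi(y)=e^y$ and with $\Phi(y)=\varphi(e^{-y})$. The series for $\varphi$ shows that the latter is convex with $|\Phi'(y)|\le2/y$. Writing $\alpha=\kappa t/4$, we obtain
$$
\frac{t^2}{V(t)}\le\frac{\kappa t^2}{e^{\kappa t}-1}=\frac4\kappa F_1(\alpha)\le\frac{4c^*}{\kappa}h(\alpha)=c^*\int_0^t\varphi(e^{-\kappa s})\,ds\le c^*\int_0^t\varphi(\rho(s))\,ds.
$$
By (13), $F(t)\le c^*H(S_t)\le c^*A\ln2$. ∎

### D. The Largest Area

*Proof of (11):* Let $c=\pi^2/(24\ln2)$. By (13), it is enough to show that
$$
\int_0^\infty\frac{t\,dt}{V(t)}\le c\int_0^\infty\varphi(\rho(s))\,ds. \tag{14}
$$
Both sides scale linearly with the unit of load, so we may assume $\int_0^\infty\rho=1$.

By Cauchy-Schwarz, $(e^t-1)^2\le V(t)\int_0^te^{2s}\rho(s)\,ds$. Hence
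$$
\int_0^\infty\frac{t\,dt}{V(t)}\le\int_0^\infty\rho(s)\Omega(s)\,ds,\qquad
\Omega(s)=e^{2s}\int_s^\infty\frac{t\,dt}{(e^t-1)^2}.
$$
For exponential retention, this bound equals the right side of (14):
$$
\int_0^\infty e^{-s}\Omega(s)\,ds=\frac{\pi^2}{6}=4c\ln2=c\int_0^\infty\varphi(e^{-s})\,ds.
$$
Bound $\varphi(\rho(s))$ below by its tangent at $e^{-s}$. The right side of (14) then exceeds the left by at least
$$
\int_0^\infty w(s)\bigl(\rho(s)-e^{-s}\bigr)ds,\qquad w(s)=c\,\varphi'(e^{-s})-\Omega(s). \tag{15}
$$
Appendix B shows that $w$ is decreasing, with $w=O(1/s)$ at zero and $w=O(s)$ at infinity.

Let $\bar\rho(x)=\int_x^\infty\rho$. Lemma 10 gives
$$
\bar\rho(x)\le\rho(x)\int_0^\infty\rho=-\bar\rho'(x),
$$
and so $\bar\rho(x)\le e^{-x}$. Consequently
$$
\Delta(x)=\int_0^x\bigl(\rho(s)-e^{-s}\bigr)ds=e^{-x}-\bar\rho(x)
$$
satisfies $0\le\Delta(x)\le\min(x^2/2,e^{-x})$. Integrating by parts, (15) equals $-\int_0^\infty\Delta\,w'\ge0$. This proves (14), and with it Theorem 9. ∎

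**Corollary 13:** A binary linear sketch with $F(t)\ge m$ throughout $[t_0,Rt_0]$ needs at least $(24/\pi^2)\,m\ln R$ bits. As $m$, $R$ and $t_0/m$ tend to infinity, a parity array with $(24/\pi^2+o(1))\,m\ln R$ bits suffices.

*Proof:* The lower bound follows from (11). For the upper bound, fix a small $\epsilon>0$. Give bit $j$ the sampling rate $e^{-j\delta}/(\epsilon t_0)$, for $0\le j\le\lceil\delta^{-1}\ln(R/\epsilon^2)\rceil$.

At every $t$ in the range, the loads form a geometric sequence covering $[\epsilon,1/\epsilon]$. A Riemann sum gives, uniformly in $t$,
$$
\delta F(t)\ge\int_\epsilon^{1/\epsilon}F_1(\alpha)\,\frac{d\alpha}{\alpha}-O(\delta).
$$
By (9), we can take $m\delta$ arbitrarily close to $\pi^2/24$ by choosing $\epsilon$ small. The rates sum to at most 1 once $t_0/m$ is large. ∎

This is $1.69\,m$ bits per doubling of the range. The estimator of [11] uses $2.68\,m$ for the same relative variance.

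## VI. CONCLUSIONS

The destruction of information found in [1] reflects a fixed budget of area, which a linear sketch can move between loads but cannot enlarge. For non-increasing distributions of large entropy, the budget is asymptotically $M/H$, and every curve below $N/2$ that respects it can be realized to first order. Linearity thus costs nothing to first order at a known load, and a factor $1+\ln R$ when the load is known only to within a factor $R$.

For one-bit counters under Poisson traffic, the limits are exact. No binary linear code improves on flow sampling into a compressed parity array at a known load, or on the plain array in area.

Our results concern Fisher information under ideal hashing. The lower bound in (1) is informative only at large entropy, although Theorem 2 gives a positive cost for every $\theta$ with $W\ge4$. The exact constant at moderate entropy remains open, as does the best curve when each packet may touch only a few short counters.

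## APPENDIX

### A. Proof of Lemma 3

Let $\Lambda=\mathbb E\ln K$, and let $r$ be the power of two in $[\Lambda+2,\,2\Lambda+4)$. Set $\theta_k=0$ for $k>W$, and put
$$
O_j=[2^j,2^{j+1}),\qquad c_j=\max\bigl(0,\ln(2^j/er^2)\bigr).
$$
When $c_j>0$, cut $O_j$ into $r$ equal intervals. Those contained in $[W]$ are grids with $a=2^j/r^2$. For the others, set $w_B=0$. Since $w_B^2/\theta(B)\ge2w_B-\theta(B)$,
$$
\Gamma\ge\Bigl(1-\frac1r\Bigr)\sum_jc_j\Bigl(\theta(O_j)-2\sum_{B\subset O_j}\bigl(\theta(B)-w_B\bigr)\Bigr).
$$
By monotonicity, the oscillations of $\theta$ over these intervals sum to at most $\theta_{2^j}$. Thus
$$
\sum_{B\subset O_j}\bigl(\theta(B)-w_B\bigr)\le\frac{2^j}{r}\,\theta_{2^j}\le\frac2r\,\theta(O_{j-1}).
$$
We have $c_j\le\ln k$ on $O_{j-1}$ and $c_j\ge\ln k-\ln(2er^2)$ on $O_j$. Therefore
$$
\Gamma\ge\Bigl(1-\frac1r\Bigr)\Bigl(\Lambda-\ln(2er^2)-\frac{4\Lambda}{r}\Bigr)\ge\Lambda-2\ln(\Lambda+2)-9.
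$$

It remains to compare $\Lambda$ with $H$. Monotonicity gives $\theta_k\le1/k$, so $\Lambda\le H$. For the other direction, take $\delta=1/(\Lambda+1)$ and compare $\theta$ with the distribution proportional to $k^{-1-\delta}$. Its normalizer is at most $1+1/\delta$. Nonnegativity of relative entropy gives $H\le\Lambda+1+\ln(\Lambda+2)$, and the lemma follows. ∎

### B. Monotonicity of the Weight in (15)

Expanding in powers of $e^{-s}$,
$$
\varphi'(e^{-s})=\sum_{i\ge0}\frac{2i+2}{2i+1}\,e^{-is},\qquad
\Omega(s)=\sum_{i\ge0}(i+1)\Bigl(\frac{s}{i+2}+\frac1{(i+2)^2}\Bigr)e^{-is}.
$$
These series give the stated growth bounds for $w$. Put
$$
y(s)=\sum_{i\ge1}ie^{-is}=\frac1{4\sinh^2(s/2)}\le\frac1{s^2}.
$$
Then $\frac{d}{ds}\varphi'(e^{-s})\le-y(s)$, and
$$
\Omega'(s)=\sum_{i\ge0}(i+1)\Bigl(\frac{2}{(i+2)^2}-\frac{is}{i+2}\Bigr)e^{-is}\ge\frac12-s\,y(s).
$$
Since $(s-c)/s^2\le1/(4c)$ and $c>1/2$,
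$$
-w'(s)\ge\frac12-(s-c)\,y(s)\ge\frac12-\frac1{4c}>0.\qquad∎
$$

## REFERENCES

[1] D. Veitch and P. Tune, "Optimal skampling for the flow size distribution," *IEEE Trans. Inf. Theory*, vol. 61, no. 6, pp. 3075–3099, 2015.

[2] A. Kumar, M. Sung, J. Xu, and J. Wang, "Data streaming algorithms for efficient and accurate estimation of flow size distribution," in *Proc. ACM SIGMETRICS*, 2004.

[3] P. Tune and D. Veitch, "Fisher information in flow size distribution estimation," *IEEE Trans. Inf. Theory*, vol. 57, pp. 7011–7035, 2011.

[4] B. Ribeiro, T. Ye, and D. Towsley, "A resource-minimalist flow size histogram estimator," in *Proc. ACM IMC*, 2008.

[5] J. Y. Chen, P. Indyk, and D. P. Woodruff, "Space-optimal profile estimation in data streams with applications to symmetric functions," in *Proc. ITCS*, 2024.

[6] D. M. Kane, J. Nelson, and D. P. Woodruff, "On the exact space complexity of sketching and streaming small norms," in *Proc. SODA*, 2010.

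[7] S. Pettie and D. Wang, "Information theoretic limits of cardinality estimation: Fisher meets Shannon," in *Proc. STOC*, 2021.

[8] B. Jiang, X. Wang, and T. Yao, "Fixed-capacity limits of linearizable mergeable cardinality sketches: Tight bounds and CapPCSA," arXiv:2611.40912, 2026.

[9] E. Kushilevitz, R. Ostrovsky, and Y. Rabani, "Efficient search for approximate nearest neighbor in high dimensional spaces," *SIAM J. Comput.*, vol. 30, 2000.

[10] M. Mitzenmacher, R. Pagh, and N. Pham, "Efficient estimation for high similarities using odd sketches," in *Proc. WWW*, 2014.

[11] D. Wang, "Probabilistic counting in generalized turnstile models," arXiv:2310.14977, 2023.

[12] N. Hua, A. Lall, B. Li, and J. Xu, "Towards optimal error-estimating codes through the lens of Fisher information analysis," in *Proc. ACM SIGMETRICS*, 2012.

[13] R. D. H. Cung, A. Girish, and E. Telatar, "On the optimality of truncation among binary linear sketches," arXiv:2611.03979, 2026.

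[14] A. Ashikhmin, G. Kramer, and S. ten Brink, "Extrinsic information transfer functions: Model and erasure channel properties," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[15] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," in *Proc. STOC*, 2019.

[16] L. P. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," *J. Mach. Learn. Res.*, vol. 21, 2020.

[17] I. Csiszár, "Linear codes for sources and source networks: Error exponents, universal coding," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[18] K. Liu, Z. Gong, and M. Ueda, "Thermodynamic uncertainty relation for arbitrary initial states," *Phys. Rev. Lett.*, vol. 125, 2020.

[19] A. M. Bruckner and E. Ostrow, "Some function classes related to the class of convex functions," *Pacific J. Math.*, vol. 12, 1962.

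[20] R. E. Barlow and F. Proschan, *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston, 1975.

[21] J. Klausen, R. Pagh, and S. Walzer, "Stuffed IBLTs: Optimal linear multiset sketches," arXiv:2609.17487, 2026.

[22] P. Flajolet and G. N. Martin, "Probabilistic counting algorithms for data base applications," *J. Comput. Syst. Sci.*, vol. 31, 1985.
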